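# A Short Convergence Proof for Asynchronous Residual-Weighted Jacobi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman recently bounded the error of asynchronous randomized Jacobi when components are sampled in proportion to the squares of a stale residual. We give a shorter, self-contained proof of this theorem and of its under-relaxed version. Interference between updates is controlled by one inequality for the mean of a single update. Summing the descent inequality back from the final iterate then gives a monotone lower bound on the expected error, which contracts at the synchronous rate. The original "error cannot collapse" argument is not needed, nor are the two estimates on which it rests. The proof also improves the full-step constant. With little extra work it gives linear convergence across epochs and a guarantee for an adaptive step-size rule.

**Keywords:** Asynchronous iterative methods, Randomized Jacobi, Inverse participation ratio, Residual-weighted sampling

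**MSC Classification:** 65F10, 65Y05, 68W20

## 1 Introduction

Randomized coordinate relaxation has a very short convergence theory when updates are performed one at a time. Each update lowers the energy-norm error, and the expected decrease is at least a fixed fraction of that error. Asynchronous execution disturbs both facts. An update computed from old data can increase the error, and the progress it promises refers to an earlier iterate.

Coleman [1] analyzed this situation for sampling probabilities proportional to the squared residual components. His main result [1, Theorem 10] guarantees a reduction of the expected error over an epoch, in terms of bounds on the inverse participation ratio (IPR) of the residual. A companion result [1, Theorem 11] handles large delays by under-relaxation. The proofs follow Avron, Druinsky, and Gupta (ADG) [2]. They first bound the final error by a descent inequality. They then show that the intermediate errors cannot fall too quickly, so that enough progress accumulates. This second half requires an upper bound on the progress, a reversed error recursion, and an induction with two cases.

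This paper shows that the descent inequality is enough. Read backward from the final iterate, it already supplies a lower bound on every earlier expected error. That lower bound is nonincreasing in time, so evaluating it at a stale time can only help. The synchronous contraction argument therefore applies to it unchanged.

Theorem 1 below is Coleman's, and the one-step calculation in Section 3.2 is known. The paper

1. proves one bound for all epoch lengths and all admissible step sizes, using no result of [1] or [2] (Section 4.1);
2. deduces both of Coleman's asynchronous theorems under their original hypotheses, with a better constant in the first (Section 4.2);
3. applies the same argument to two cases left open in [1], successive epochs and IPR-dependent step sizes (Section 4.3).

Section 2 discusses earlier work, and Section 3 fixes notation. The whole proof of Theorem 1 is in Sections 3.2, 4.1 and 4.2. Section 5 concludes.

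## 2 Related Work

The synchronous analysis of randomized coordinate relaxation goes back to Leventhal and Lewis [3]. Sampling in proportion to the current loss was analyzed by Gower, Molitor, Moorman, and Needell [4], and power weights for the Kaczmarz method by Steinerberger [5]. Coleman [1] expressed the resulting gain through the IPR.

The asynchronous model is that of ADG [2]. From their analysis we keep the expansion of the error into progress and interference, and the count of overlapping updates. From [1] we keep the Cauchy–Schwarz bound on a probability-weighted row sum. We also keep the observation made there that, with fixed read times, the law of an update does not depend on the updates it misses. To our knowledge, [1] contains the only previous proof of Theorem 1.

Expressing interference through mean updates also has precedents. Bradley, Kyrola, Bickson, and Guestrin [6] do so for synchronous batches of uniformly sampled coordinates. Carson and Ma [7] split asynchronous updates into conditional means and martingale differences. They obtain linear convergence under a more general read model, but assume uniform sampling.

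A common response to a nonmonotone error is to add terms for recent updates, producing a decreasing *upper* bound. This is done in ARock [8] and in [7], and Feyzmahdavian and Johansson [9] give general results for the associated delayed recursions. We use a decreasing *lower* bound anchored at the final iterate, a device we have not found in earlier work.

## 3 Background

### 3.1 Setup and Notation

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite with unit diagonal, as in the asynchronous theorems of [1]. Its extreme eigenvalues satisfy $\lambda_{\min}\le 1\le\lambda_{\max}$. Put
$$
\kappa=\lambda_{\max}/\lambda_{\min},\qquad \rho_2=\max_k\|A_{k,:}\|_2,\qquad \|z\|_A^2=z^TAz .
$$
The standard basis vectors are $e_1,\dots,e_n$. An approximation $x$ to $x^*=A^{-1}b$ has error $e=x-x^*$ and residual $r=b-Ax=-Ae$.

For $r\ne0$, the sampling probabilities and the IPR are
$$
p_k=\frac{r_k^2}{\|r\|_2^2},\qquad \nu^2(r)=\frac{n\|r\|_4^4}{\|r\|_2^4}=n\|p\|_2^2\in[1,n].
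$$

### 3.2 Randomized Jacobi Relaxation

A relaxation with step size $\beta\in(0,2)$ draws $k$ from $p$ and adds $\beta r_ke_k$ to $x$. Since $Ae=-r$ and $A_{kk}=1$,
$$
\|e+\beta r_ke_k\|_A^2=\|e\|_A^2-\beta(2-\beta)r_k^2 .
$$
The expected decrease is therefore $\beta(2-\beta)g(r)$, where
$$
g(r):=\sum_kp_kr_k^2=\frac{\nu^2(r)}{n}\,\|r\|_2^2\;\ge\;\frac{\nu^2(r)\lambda_{\min}}{n}\,\|e\|_A^2. \tag{1}
$$
If $r=0$, the update is zero whichever index is drawn, and we set $g(0)=0$.

For a general diagonal, a full step gains $r_k^2/A_{kk}$, whose mean is at least $g(r)/\max_kA_{kk}$. Thus (1) also gives the synchronous bound [1, Theorem 5], by the same calculation as in [1].

## 4 Asynchronous Power-Weighted Jacobi

Fix an initial iterate $x^{(0)}$, an integer delay bound $\tau\ge0$, and deterministic read times $s(j)$ with $\max(0,j-\tau)\le s(j)\le j$. Update $j$ is computed from the stale residual $\tilde r^{(j)}=b-Ax^{(s(j))}$ and added to the current iterate:
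$$
x^{(j+1)}=x^{(j)}+u^{(j)},\qquad u^{(j)}=\beta\,\tilde r^{(j)}_{k_j}e_{k_j}. \tag{2}
$$
Given the history $\mathcal F_j=\sigma(k_0,\dots,k_{j-1})$, the index $k_j$ has the distribution $p$ associated with $\tilde r^{(j)}$. Write $e^{(j)}=x^{(j)}-x^*$ and $E_j=\mathbb E\|e^{(j)}\|_A^2$.

**Assumption 1** (IPR envelope)**.** For constants $1\le\nu_{\min}^2\le\nu_{\max}^2\le n$, every nonzero stale residual $\tilde r^{(j)}$ that can occur in the epoch $0\le j<m$ has IPR in $[\nu_{\min}^2,\nu_{\max}^2]$.

Set
$$
\rho_{\rm dyn}=\frac{\nu_{\max}\rho_2}{\sqrt n},\qquad q=\frac{\nu_{\min}^2}{\nu_{\max}^2\,\kappa}\in(0,1].
$$
The result to be proved is the following.

**Theorem 1** (Coleman [1, Theorems 10 and 11])**.** *Let iteration (2) satisfy Assumption 1.*

*(a) If $\beta=1$, $2\rho_{\rm dyn}\tau<1$ and $m\ge n\ln2/(\nu_{\max}^2\lambda_{\max})$, then*
$$
E_m\le\left(1-\frac q2\cdot\frac{1-2\rho_{\rm dyn}\tau}{1+2\rho_{\rm dyn}\tau}\right)E_0 .
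$$

*(b) For any $\tau$, if $\beta=1/(1+2\rho_{\rm dyn}\tau)$ and $m\ge n\ln2/\big(\nu_{\max}^2\lambda_{\max}\,\beta(3-2\beta)\big)$, then*
$$
E_m\le\left(1-\frac{q}{2(3-2\beta)}\right)E_0 .
$$

### 4.1 Convergence Theorem

Both parts follow from a bound with two parameters, a synchronous rate and an interference fraction:
$$
\alpha=\beta(2-\beta)\,\frac{\nu_{\min}^2\lambda_{\min}}{n}\in(0,1],\qquad \theta=\frac{2\beta\rho_{\rm dyn}\tau}{2-\beta}.
$$

**Theorem 2.** *Let iteration (2) satisfy Assumption 1, with $\beta\in(0,2)$ and $\theta<1$. Then, for every epoch length $m\ge1$,*
$$
E_m\le\big[\theta+(1-\theta)(1-\alpha)^m\big]E_0 .
$$

In other words, the asynchronous method retains at least the fraction $1-\theta$ of the reduction guaranteed without delays.

*Proof.* For random vectors, write $\langle y,z\rangle=\mathbb E[y^TAz]$ and $\|y\|^2=\langle y,y\rangle$. Define
$$
v^{(j)}=\mathbb E[u^{(j)}\mid\mathcal F_j],\qquad D_j=\|e^{(s(j))}\|^2-\|e^{(s(j))}+u^{(j)}\|^2 .
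$$
So $D_j$ is the expected progress that update $j$ would make on the iterate it read. By Section 3.2, $D_j=\mathbb E[\beta(2-\beta)g(\tilde r^{(j)})]\ge0$.

*Step 1: A single update.* Given $\tilde r^{(j)}=r\neq0$, the mean update $v=v^{(j)}$ has entries $\beta p_kr_k$. Use $|r_kr_{k'}|\le(r_k^2+r_{k'}^2)/2$ and the symmetry of $A$, and then Cauchy–Schwarz:
$$
v^TAv=\beta^2\sum_{k,k'}A_{kk'}p_kp_{k'}r_kr_{k'}\le\beta^2\sum_kp_kr_k^2\sum_{k'}|A_{kk'}|p_{k'}\le\beta^2\rho_2\|p\|_2\,g(r). \tag{3}
$$
Assumption 1 gives $\nu^2(r)\ge\nu_{\min}^2$ and $\rho_2\|p\|_2\le\rho_{\rm dyn}$. The event $r=0$ contributes nothing to $D_j$, $E_{s(j)}$ or $\|v^{(j)}\|^2$. Taking expectations in (1) and (3) therefore yields
$$
D_j\ge\alpha E_{s(j)},\qquad 2\tau\|v^{(j)}\|^2\le\theta D_j. \tag{4}
$$

*Step 2: Descent inequality.* For $s(j)\le l<j$,
$$
\langle u^{(j)},u^{(l)}\rangle=\langle v^{(j)},u^{(l)}\rangle=\langle v^{(j)},v^{(l)}\rangle .
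$$
The first equality holds because $u^{(l)}$ is $\mathcal F_j$-measurable. The second holds because $v^{(j)}$ is a function of $x^{(s(j))}$, and so is $\mathcal F_l$-measurable. Since $e^{(j)}-e^{(s(j))}$ is the sum of these $u^{(l)}$, expanding $\|e^{(j)}+u^{(j)}\|^2$ gives
$$
E_{j+1}-E_j+D_j=2\sum_{l=s(j)}^{j-1}\langle v^{(j)},v^{(l)}\rangle\le\sum_{l=s(j)}^{j-1}\big(\|v^{(j)}\|^2+\|v^{(l)}\|^2\big). \tag{5}
$$
Each index is paired with at most $\tau$ earlier and $\tau$ later indices. By (4), the nonnegative right-hand sides of (5) for $0\le j<m$ therefore total at most $\theta S$, where $S=\sum_{j<m}D_j$. Summing (5) over $i\le j<m$ gives
$$
E_i\;\ge\;L_i:=E_m+\sum_{j=i}^{m-1}D_j-\theta S\qquad(0\le i\le m). \tag{6}
$$

*Step 3: Contraction.* The sequence $L_i$ is nonincreasing, so for $j<m$,
$$
L_j-L_{j+1}=D_j\ge\alpha E_{s(j)}\ge\alpha L_{s(j)}\ge\alpha L_j .
$$
As $1-\alpha\ge0$, this gives $L_m\le(1-\alpha)^mL_0$, whatever the signs of the $L_j$. Finally, $L_0=E_m+(1-\theta)S$ and $L_m=E_m-\theta S$, so
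$$
E_m=\theta L_0+(1-\theta)L_m\le\big[\theta+(1-\theta)(1-\alpha)^m\big]L_0 ,
$$
and $L_0\le E_0$ by (6). ∎

### 4.2 Epoch Bounds and Step-Size Control

*Proof of Theorem 1.* Suppose $\alpha m\ge y\ln2$ for some $y\in[0,1]$. Then $(1-\alpha)^m\le2^{-y}\le1-y/2$ by convexity, and Theorem 2 gives
$$
E_m\le\big(1-\tfrac12(1-\theta)y\big)E_0 .
$$

In case (a), $\theta=2\rho_{\rm dyn}\tau$ and the epoch length permits $y=q$. Hence
$$
E_m\le\left(1-\frac q2\,(1-2\rho_{\rm dyn}\tau)\right)E_0, \tag{7}
$$
which implies the stated bound.

In case (b), $2\beta\rho_{\rm dyn}\tau=1-\beta$, so $1-\theta=1/(2-\beta)$. The epoch length permits $y=q(2-\beta)/(3-2\beta)$, which is at most $1$ because $\beta\le1$. Then $(1-\theta)y=q/(3-2\beta)$, as required. ∎

Inequality (7) removes the denominator $1+2\rho_{\rm dyn}\tau$ from Theorem 1(a), so it is strictly stronger when $\tau>0$. Table 1 compares the two arguments.

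| Ingredient | Proof in [1] | Present proof |
|---|---|---|
| Expected progress | Lower and upper bounds | Lower bound only |
| Interference | Two estimates, each coupling two residuals | One estimate for one residual, (3) |
| Error recursion | Descent inequality and its reverse | Descent inequality only |
| Epoch reduction | Non-collapse induction with two cases | Synchronous contraction of $L_i$ |
| Under-relaxation | Second proof, in an appendix | Same proof |

**Table 1.** Ingredients of the two proofs of Theorem 1.

### 4.3 Successive Epochs and Adaptive Steps

The next two results are not needed for Theorem 1. The first allows updates to remain in flight across epoch boundaries, a case left untreated in [1, Section 5.3].

**Corollary 3** (Linear convergence)**.** *Under the hypotheses of Theorem 2, let $h,K\ge1$ be integers with $m\ge K(h+2\tau)$. Then*
$$
E_m\le\big[\theta+(1-\theta)(1-\alpha)^h\big]^KE_0 .
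$$

*Proof.* Put $T_i=\sum_{j=i}^{m-1}D_j$ and $R_i=E_m+(1-\theta)T_i$. Then $E_m\le R_i$, and $R_0=L_0\le E_0$. Fix $t\ge0$ with $t'=t+2\tau+h\le m$, and let $L'_i=E_m+T_i-\theta T_t$.

For $j\ge t+\tau$, only indices $l\ge t$ occur in (5). The count in Step 2 thus gives $E_i\ge L'_i$ for $t+\tau\le i\le m$. Step 3 then gives $L'_{j+1}\le(1-\alpha)L'_j$ for $t+2\tau\le j<m$. Since $L'_{t+2\tau}\le L'_t=R_t$,
$$
R_{t'}=\theta R_t+(1-\theta)L'_{t'}\le\big[\theta+(1-\theta)(1-\alpha)^h\big]R_t .
$$
Apply this $K$ times, starting from $t=0$. ∎

Estimate (3) charges each update for the concentration of its own residual only. Each update may therefore choose its own step size. The following rule is proposed as a heuristic in [1, Section 5.2], with a nominal delay in place of $\tau$.

**Corollary 4** (Adaptive step size)**.** *Suppose that, whenever $\tilde r^{(j)}\neq0$, update $j$ uses the step size*
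$$
\beta_j=\frac1{1+c\,\nu(\tilde r^{(j)})},\qquad c=\frac{2\tau\rho_2}{\sqrt n}.
$$
*Then the bounds of Theorem 2 and Corollary 3 hold with*
$$
\theta=\frac12,\qquad\alpha=\frac{\nu_{\min}^2\lambda_{\min}}{n(1+c\,\nu_{\min})}.
$$
*Only the lower bound in Assumption 1 is required, and $\nu_{\min}=1$ is always admissible.*

*Proof.* The mean $v^{(j)}$ is still a function of $x^{(s(j))}$, so it suffices to verify (4). Write $\nu=\nu(\tilde r^{(j)})$ and $g=g(\tilde r^{(j)})$, so that $D_j=\mathbb E[\beta_j(2-\beta_j)g]$. We have $\beta_j(2-\beta_j)\nu^2\ge\nu^2/(1+c\nu)$, and the right-hand side increases with $\nu$. Together with (1), this proves the first inequality in (4). The second follows from (3):
$$
2\tau\,v^TAv\le\beta_j^2\,c\nu\,g=\beta_j(1-\beta_j)g\le\tfrac12\beta_j(2-\beta_j)g .\qquad∎
$$

### 4.4 Limitations

As in [1], reads are consistent and read times are fixed in advance. Step 2 relies on this, and does not cover a scheduler that reacts to the sampled components. The full-step delay window $2\rho_{\rm dyn}\tau<1$ is also unchanged. Corollary 4 requires a true bound on the delays, so it does not certify the hardware runs in [1], which use a nominal value.

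## 5 Discussion and Conclusion

Coleman's asynchronous bounds rest on the two properties of a single update recorded in (4). The update makes progress on the iterate from which it was computed, and its mean is small relative to that progress. Given these, the descent inequality produces a monotone lower bound that contracts despite the delays, and the final error is a convex combination of its two endpoints.

The formula for the sampling probabilities is used only to establish (4). Any other rule that samples from the stale residual can be analyzed by checking the same two inequalities. It remains open whether a similar argument covers the refreshed reads that were more stable in the experiments of [1].

## References

[1] E. Coleman. Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension. arXiv:2606.01232 (2026).

[2] H. Avron, A. Druinsky, A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. *J. ACM* 62(6) (2015). arXiv:1304.6475.

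[3] D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.* 35(3), 641–654 (2010).

[4] R. M. Gower, D. Molitor, J. Moorman, D. Needell. On adaptive sketch-and-project for solving linear systems. *SIAM J. Matrix Anal. Appl.* 42(2), 954–989 (2021).

[5] S. Steinerberger. A weighted randomized Kaczmarz method for solving linear systems. *Math. Comp.* 90, 2815–2826 (2021).

[6] J. K. Bradley, A. Kyrola, D. Bickson, C. Guestrin. Parallel coordinate descent for $L_1$-regularized loss minimization. *Proc. ICML* (2011). arXiv:1105.5379.

[7] E. Carson, Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605 (2026).

[8] Z. Peng, Y. Xu, M. Yan, W. Yin. ARock: An algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.* 38(5), A2851–A2879 (2016).

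[9] H. R. Feyzmahdavian, M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. *J. Mach. Learn. Res.* 24 (2023). arXiv:2109.04522.
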